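# A Sharp Threshold on the Dither Order for On-Policy Data-Driven LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many spectral lines a fixed dither needs in order to excite a Linear Quadratic Regulator (LQR) loop as well as white noise of the same power. We consider controllable plants with $n$ states and $m$ inputs whose optimal closed-loop poles lie in a given compact subset $\Omega$ of the open unit disk, symmetric about the real axis and containing the origin. The known stability certificate for the Relearn LQR scheme can be met with $m(n+1)$ lines. We show that, as $n$ grows, the worst-case excitation has a sharp threshold at $D(\Omega)mn$ lines. The constant $D(\Omega)$ is explicit and, for the disk of radius $\rho\to1$, is asymptotic to $1/(1-\rho)$.

A fixed factor above the threshold, one dither matches white noise on all these plants up to an exponentially small error. A fixed factor below it, and for fixed $m$, every dither is exponentially worse on some polynomially conditioned plant. On that plant, every locally exact and stable learner using the dither has an exponentially large disturbance gain. Finally, we show that $m(n+1)$ lines retuned online match white noise exactly at steady state, with a local exponential stability certificate.

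## 1 Introduction

On-policy methods for data-driven LQR improve a feedback gain while it acts on the unknown plant. Data collected under a constant gain do not identify the plant, so a probing signal is added to the input. Sforni, Carnevale, Notarnicola and Notarstefano [1] generate this signal with a finite-dimensional linear oscillator. Their scheme, Relearn LQR, has a locally exponentially stable steady state at which the gain is exactly optimal. The dither is required to be sufficiently rich of order $n+1$, which is possible with $m(n+1)$ spectral lines. Extending the certificate to disturbed plants is left open in [1]. We ask how good such an extension can be for an oscillator of a given order.

The qualitative theory of excitation is well developed. Richness of order $n+1$ gives full-rank data on every controllable plant [2, 3], and it is necessary for this purpose [4]. Inputs that exploit prior knowledge are studied in [5], and signal generators that work for almost all single-input single-output plants in [6]. On the quantitative side, the works [7, 8, 9] bound the excitation from below through plant-dependent matrices, while [10] reports ill-conditioned data under band-limited multisines. Min-max input spectra are designed in [11], and plant-adapted periodic inputs in [12]. The exponential lower bounds of [13, 14] come from weak controllability of the plant. Closest in spirit to our question is [15], which studies the error tolerance of minimal finite experiments for robust stabilization. There the resource is duration, whereas here the record is infinite and the resource is the number of arbitrarily placed frequencies. To our knowledge, the number of frequencies needed to compete with white noise has not been determined.

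The main contribution of this paper is to determine this number to leading order in $n$, for a fixed pole region $\Omega$ as above. It equals $D(\Omega)mn$, where $D(\Omega)$ is the mean of an envelope of Poisson kernels. We complement this result in three ways.

- At order $m(n+1)$, for poles in the disk of radius $\rho$, the best worst-case excitation relative to white noise is $\big(\frac{1-\rho}{1+\rho}\big)^{2n}$, up to polynomial factors.
- For a fixed dither, the loss cannot be repaired by any locally exact and stable learning rule. It occurs on plants whose closed-loop controllability Gramian is a multiple of the identity, of inverse-polynomial size.
- Tuning the oscillator to the current estimate removes the loss at steady state and preserves a local certificate.

The analysis borrows several classical ideas. The dimension count behind the lower bound follows Landau's density argument [16], and exponential instability of undersampled approximation is familiar from [17]. The construction rests on rational Szegő quadrature (see, e.g., [18]) and on the contour-shifting analysis of the trapezoidal rule [19]. The difficulty specific to our setting is that one set of vector-valued samples must serve all admissible pole locations.

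Section 2 collects preliminaries and poses the problem. Section 3 states the results, and Section 4 proves them. Section 5 evaluates the threshold in two examples. Technical proofs are in the appendices.

**Notation.** The unit circle is $\mathbb T$. The symbols $\int$ and $\int_r$ denote means over $\mathbb T$ and over $|z|=r$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a vector-valued function, $\|f\|_2^2:=\int|f|^2$. The constants $c,C>0$ may change from line to line. They depend only on the set $\Omega$ and the ratio $\alpha$ introduced below, and never on $n$ or $m$.

## 2 Preliminaries and Problem Setup

### 2.1 Blaschke products and a resolvent bound

For $|a|<1$, let
$$b_a(z):=\frac{z-a}{1-\bar az},\qquad \mathsf p_a(\omega):=\frac{1-|a|^2}{|e^{i\omega}-a|^2}.$$
A Blaschke product $b=\prod_{j=1}^Lb_{a_j}$ satisfies $b(e^{i\omega})=e^{i\varphi(\omega)}$, with
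$$\varphi'=zb'/b=|b'|=\textstyle\sum_j\mathsf p_{a_j}\quad\text{on }\mathbb T.$$
Hence, it takes each value in $\mathbb T$ exactly $L$ times, always on $\mathbb T$. We call $b$ *real* if its zeros are closed under conjugation. In that case $b(1)=1$, and we choose $\varphi$ odd. Differentiating in the radial direction gives
$$\lim_{r\uparrow1}\frac{-\log|b_a(re^{i\omega})|}{1-r}=\mathsf p_a(\omega),\tag{1}$$
uniformly in $\omega$ and for $a$ in compact subsets of the open disk.

**Theorem 2.1** (Davies and Simon [20]). *Let $X$ be an $n\times n$ matrix, and let $z\notin\operatorname{spec}X$ satisfy $|z|\ge\|X\|$. Then $\|(zI-X)^{-1}\|\le\cot(\pi/4n)/\operatorname{dist}(z,\operatorname{spec}X)$.*

We will use this result together with $\cot(\pi/4n)\le2n$.

### 2.2 On-policy data-driven LQR

Consider the plant
$$x_{t+1}=Ax_t+Bu_t+v_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,$$
where $\theta:=[A\ B]$ is controllable and $v_t$ is a disturbance. The stage cost is $\frac12(|x|^2+|u|^2)$. Any positive definite weights reduce to this case by a change of coordinates.

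For a stabilizing gain $K$, the gradient of the LQR cost is
$$G(K,\theta)=\big(K+B^\top P_KA_K\big)W_K,$$
where $A_K:=A+BK$, $P_K=I+K^\top K+A_K^\top P_KA_K$ and $W_K=I+A_KW_KA_K^\top$. We denote the optimal gain by $K_\star(\theta)$ and the corresponding matrices by $A_c$, $P$ and $W$. We also set
$$U:=I+B^\top PB,\qquad\mathcal L(X):=\textstyle\sum_{t\ge0}(A_c^\top)^tXA_c^t.$$

At the optimum, $K_\star=-B^\top PA_c$ and $\partial_KP_K=0$. Thus, for a direction $\dot\theta=[\dot A\ \dot B]$ and $\Delta:=\dot A+\dot BK_\star$, differentiation gives
$$\partial_KG[X]=UXW,\qquad\partial_\theta G[\dot\theta]=\mathcal E(\dot\theta)W,\qquad U\dot K_\star=-\mathcal E(\dot\theta),\tag{2}$$
where
$$\mathcal E(\dot\theta):=\dot B^\top PA_c+B^\top P\Delta+B^\top\mathcal L(\Delta^\top PA_c+A_c^\top P\Delta)A_c.\tag{3}$$

Relearn LQR [1] applies $u_t=K_tx_t+d_t$. With $\psi_t:=\operatorname{col}(x_t,u_t)$, a forgetting factor $\lambda\in(0,1)$ and a stepsize $\gamma>0$, its updates are, up to transposition,
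$$\begin{aligned}H_{t+1}&=\lambda H_t+\psi_t\psi_t^\top,&S_{t+1}&=\lambda S_t+x_{t+1}\psi_t^\top,\\ \theta_{t+1}&=\theta_t-\gamma(\theta_tH_t-S_t)H_t^\dagger,\qquad&K_{t+1}&=K_t-\gamma G(K_t,\theta_t).\end{aligned}\tag{4}$$

In [1, Assumption 3.1], $d_t$ is the output of a linear exosystem with spectrum in $\mathbb T$ and a bounded, persistently exciting state. Such an exosystem has simple eigenvalues. Accordingly, a *dither of order $N$* is a real signal
$$d_t=\sum_ke_kz_k^t,\qquad\sum_k|e_k|^2=m,\tag{5}$$
with $N$ distinct *nodes* $z_k\in\mathbb T$ and amplitudes $e_k\in\mathbb C^m\setminus\{0\}$. The pairs $(z_k,e_k)$ are closed under conjugation. The normalization gives $d$ the power of white noise with covariance $I_m$.

### 2.3 Excitation and sensitivity: problem setup

**Assumption 2.2** (Pole Region). *The set $\Omega$ is a compact subset of the open unit disk, is closed under conjugation, and contains $0$.*

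This assumption is in force throughout. Let $\mathcal P$ be the set of controllable plants with $\operatorname{spec}A_c\subseteq\Omega$, and let
$$\rho:=\max_{a\in\Omega}|a|,\qquad\Lambda:=\frac{1+\rho}{1-\rho},\qquad\kappa:=\frac{4n^2}{(1-\rho)^2},\qquad\varepsilon:=\frac1{4\kappa}.$$

Under the optimal gain, the steady-state response is $x_t^{\rm ss}=\sum_k(z_kI-A_c)^{-1}Be_kz_k^t$. Let $\Phi(z):=\operatorname{col}((zI-A_c)^{-1}B,\,I_m)$. The time-averaged covariance of $\operatorname{col}(x_t^{\rm ss},d_t)$ and its white-noise counterpart are
$$\Sigma_d:=\sum_k\Phi(z_k)e_ke_k^*\Phi(z_k)^*,\qquad\Sigma_{\rm wn}:=\int\Phi\Phi^*\succ0.$$

**Definition 2.3** (Efficiency). *The efficiency of $d$ on $\theta$, and the best worst-case efficiency at order $N$, are*
$$\eta(\theta,d):=\max\{\eta:\Sigma_d\succeq\eta\,\Sigma_{\rm wn}\},\qquad\eta^\star(N):=\sup_{d\text{ of order}\le N}\ \inf_{\theta\in\mathcal P}\eta(\theta,d).$$

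The efficiency lies in $[0,1]$ and does not depend on the state coordinates.

To measure its effect on learning, we call *learner* any deterministic causal rule $(x_0,\dots,x_t)\mapsto K_t$, used with $u_t=K_tx_t+d_t$. No restriction is placed on its memory or smoothness.

**Definition 2.4** (Certificate and Sensitivity). *Fix $\theta$ and the corresponding initial state $x_0=x_0^{\rm ss}$. A learner is certified at $\theta$ if, when it is run with $v=0$ on plants $\theta'$ near $\theta$,*
$$\lim_{t\to\infty}K_t=K_\star(\theta')\qquad\text{and}\qquad\lim_{\theta'\to\theta}\ \sup_t\|K_t-K_\star(\theta)\|=0.$$
*Its sensitivity, when it is run on $\theta$ with disturbances, is*
$$\Gamma:=\limsup_{\bar v\downarrow0}\ \frac1{\bar v}\ \sup_{v:\ \sup_t|v_t|\le\bar v}\ \limsup_{t\to\infty}\|K_t-K_\star(\theta)\|.$$

Finally, we call $\theta\in\mathcal P$ *isotropic* if
$$\Sigma_{\rm wn}=\operatorname{blkdiag}(\varepsilon^2I_n,I_m)\qquad\text{and}\qquad\|P\|\le2\kappa.$$
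White noise excites all state directions of such a plant equally. The first condition reads $\varepsilon^2A_cA_c^\top+BB^\top=\varepsilon^2I$. With Theorem 2.1 and Parseval's identity, isotropy therefore implies
$$\begin{gathered}\|A_c\|\le1,\quad\|B\|\le\varepsilon,\quad\|K_\star\|\le\tfrac12,\quad\|U\|\le2,\\ \max_{z\in\mathbb T}\|(zI-A_c)^{-1}\|\le\sqrt\kappa,\quad\|\mathcal L(I)\|\le\kappa,\quad\|W\|\le\kappa.\end{gathered}\tag{6}$$

Our problem is to find the orders $N$ for which $\eta^\star(N)$ is close to one, and those for which $\Gamma$ can be polynomial in $n$ on all isotropic plants.

## 3 Dither Order in On-Policy LQR: Lower Bounds and Matching Designs

Define
$$g_a:=\tfrac12(\mathsf p_a+\mathsf p_{\bar a}),\qquad g(\omega):=\max_{a\in\Omega}g_a(\omega),\qquad D(\Omega):=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega.\tag{7}$$
Note that $1/\Lambda\le g_a\le\Lambda$ for $a\in\Omega$, and that $g\ge1$.

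**Theorem 3.1.** *Let Assumption 2.2 hold.*

1. *If $0<\alpha<D(\Omega)$, then every dither of order at most $\alpha mn$ has efficiency at most $Cm\,e^{-cn}$ on some isotropic plant.*
2. *If $\alpha>D(\Omega)$, then some dither of order at most $\alpha mn$ has efficiency at least $1-Ce^{-cn}$ on every plant in $\mathcal P$.*

Section 5 shows that $D(\Omega)\sim1/(1-\rho)$ for the disk as $\rho\to1$, and that $D([-\rho,\rho])=1+\frac2\pi\log\Lambda$.

At the smallest order allowed in [1], the exponent can be computed exactly.

**Theorem 3.2.** *Let Assumption 2.2 hold with $\rho>0$ and $\pm\rho\in\Omega$. Then*
$$\Lambda^{-2n}\le\eta^\star\big(m(n+1)\big)\le Cm^3n^7\Lambda^{-2n}.$$

The next result transfers these bounds to the closed loop.

**Theorem 3.3.** *Let Assumption 2.2 hold, and let $d$ be a dither of order $N$.*

1. *If $N\le\alpha mn$ with $\alpha<D(\Omega)$, there is an isotropic plant at which every certified learner has $\Gamma\ge c\,m^{-2}e^{cn}$.*
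2. *If $N\le m(n+1)$, $\rho>0$ and $\pm\rho\in\Omega$, there is an isotropic plant at which every certified learner has $\Gamma\ge c\,m^{-3}n^{-5}\Lambda^n$.*
3. *Let $\theta$ be isotropic with $\eta(\theta,d)>0$, let $\gamma\le1/(2\kappa)$, and let $\lambda$ be sufficiently close to one. Then Relearn LQR, started at its steady state, is certified at $\theta$ and has $\Gamma\le Cn^7/\sqrt{\eta(\theta,d)}$.*

Thus, for fixed $m$ and large $n$, the best worst-case sensitivity over isotropic plants is exponential below the threshold and polynomial above it.

All our designs come from one formula. Let $b$ be a real Blaschke product of degree $L$, with phase $\varphi$ and $b(0)=0$, and let $\xi:=e^{2\pi i/m}$. For $k=0,\dots,mL-1$, set
$$\omega_k:=\varphi^{-1}(2\pi k/m),\qquad z_k:=e^{i\omega_k},\qquad e_k:=\frac{\operatorname{col}(1,\xi^k,\dots,\xi^{(m-1)k})}{\sqrt{m\,\varphi'(\omega_k)}}.\tag{8}$$
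The indices $k$ and $-k$ modulo $mL$ give conjugate pairs, so the resulting signal $d^b$ is real. Its normalization is verified in Section 4.2. Algorithm 1 adapts $b$ to the current estimate $\theta_t=[A_t\ B_t]$.

> **Algorithm 1** (Relearn LQR with a self-tuned dither)
>
> Set $w_{k,0}=1$ for $k=0,\dots,m(n+1)-1$. For $t=0,1,2,\dots$:
>
> **Tuning.** Let $b(z)=z\prod_jb_{a_j}(z)$, where $a_1,\dots,a_n$ are the eigenvalues of $A_t+B_tK_t$. Compute $(z_{k,t},e_{k,t})$ from (8).
>
> **Data collection.** Apply $u_t=K_tx_t+\sum_ke_{k,t}w_{k,t}$, and set $w_{k,t+1}=z_{k,t}w_{k,t}$.
>
> **Learning and optimization.** Perform the updates (4).

The tuning step needs $A_t+B_tK_t$ to be Schur, as does the evaluation of $G$.

**Theorem 3.4.** *Let $\theta$ be controllable, $\lambda\in(0,1)$ and $0<\gamma\le1/(\|U\|\|W\|)$. For $v=0$, Algorithm 1 has a locally exponentially stable steady-state locus on which $(\theta_t,K_t)=(\theta,K_\star)$, the dither has order $m(n+1)$, and $\Sigma_d=\Sigma_{\rm wn}$. If $\theta$ is isotropic and $\lambda$ is sufficiently close to one, the algorithm started on this locus has $\Gamma\le Cn^7$.*

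**Remark 3.5.** For $b=z^{n+1}$, the time-averaged covariance of $n+1$ consecutive samples of $d^b$ is the identity (see (12) below). For its power, this dither has the best possible average excitation level of order $n+1$ in the sense of [7, 8]. It is nevertheless subject to the upper bound of Theorem 3.2. Hence, a quantitative version of the richness condition in [1] would not remove the loss.

**Remark 3.6.** The lower bounds are worst-case over $\mathcal P$ and concern dithers fixed in advance. Theorem 3.4 shows that the second restriction cannot be dropped.

## 4 Excitation and Sensitivity Analysis

We first recast the efficiency as a sampling inequality for rational functions. We then derive a quadrature estimate and use both tools to prove the theorems.

### 4.1 Reduction to Rational Functions

Call $f=p/\chi$ *admissible* if $\chi$ is a real monic polynomial of degree $n$ with roots in $\Omega$, and $p$ is a nonzero $1\times m$ complex polynomial of degree at most $n$. Common factors are allowed. Set
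$$\|f\|_d^2:=\sum_k|f(z_k)e_k|^2,\qquad\mathcal R_d(f):=\|f\|_d^2/\|f\|_2^2.$$
For $\theta\in\mathcal P$ and a real vector $y\ne0$, the function $y^\top\Phi$ is admissible with $\chi=\det(zI-A_c)$. Moreover,
$$\eta(\theta,d)=\min_{y\ne0}\mathcal R_d(y^\top\Phi).\tag{9}$$
The following lemma gives a converse.

**Lemma 4.1.** *Let $f$ be admissible and strictly proper, with $\mathcal R_d(f)<\eta_0$. Then there are an isotropic plant and a unit vector $y\in\mathbb R^n$ such that $\mathcal R_d\big(y^\top(zI-A_c)^{-1}B\big)<\eta_0$.*

See Appendix A for the proof.

By (5), some row of $I_m/z$ has $\mathcal R_d\le1$. After enlarging $C$, it therefore suffices to prove our upper bounds on the efficiency for $n$ larger than a constant.

### 4.2 Quadrature Analysis

For a Blaschke product $b$ with $b(0)=0$ and for $\zeta\in\mathbb T$, define
$$\mathcal Q_\zeta(f):=\sum_{b(\tau)=\zeta}\frac{|f(\tau)|^2}{|b'(\tau)|}.$$

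**Lemma 4.2.** *Let $f=p/\chi$ be admissible, and let $\Theta$ be the Blaschke product with the same zeros as $\chi$.*

1. *If $b=z\Theta$, or if $f$ is constant, then $\mathcal Q_\zeta(f)=\|f\|_2^2$.*
2. *If $|b/\Theta|\le\sigma<1$ on a circle $|z|=r$ with $\rho<r<1$, then $\big|\mathcal Q_\zeta(f)-\|f\|_2^2\big|\le\frac{2\sigma}{1-\sigma}\|f\|_2^2$.*

*The same statements hold for scalar numerators $p$.*

Part 1 is the classical rational Szegő rule. Both parts are proved in Appendix B.

Taking $b=z\Theta$ and $\zeta=b(\tau)$, and keeping one term of the sum, we obtain
$$|f(\tau)|^2\le(1+n\Lambda)\|f\|_2^2\qquad\text{for all }\tau\in\mathbb T.\tag{10}$$

Next, consider $d^b$. The vectors $o_j:=\operatorname{col}(1,\xi^j,\dots,\xi^{(m-1)j})/\sqrt m$, $0\le j<m$, form an orthonormal basis. The nodes with $k\equiv j\pmod m$ are exactly the solutions of $b=\xi^j$. Therefore,
$$\|f\|_{d^b}^2=\sum_{j=0}^{m-1}\mathcal Q_{\xi^j}(fo_j),\qquad\|f\|_2^2=\sum_{j=0}^{m-1}\|fo_j\|_2^2.\tag{11}$$
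Hence, Lemma 4.2 also holds with $\|f\|_{d^b}^2$ in place of $\mathcal Q_\zeta(f)$. Furthermore, $\sum_k|e_k|^2=\sum_j\mathcal Q_{\xi^j}(1)=m$, so $d^b$ is a dither of order $mL$.

### 4.3 Proof of Theorem 3.1

**Part 1.** We find an arc with too few nodes and concentrate an admissible function on it.

The functions $g_a$, $a\in\Omega$, are equicontinuous, and $\alpha<D(\Omega)$. Hence, there are a partition of $\mathbb T$ into $J\ge2$ equal arcs $I_j$, points $a_j\in\Omega$, and $\delta\in(0,1/3)$ such that
$$\alpha\le\frac{1-3\delta}J\sum_{j=1}^J\mu_j,\qquad\mu_j:=\inf_{I_j}g_{a_j}.$$
These choices depend only on $\Omega$ and $\alpha$. Since $N\le\alpha mn$, one of the arcs, say $I$ with associated $a$ and $\mu$, contains at most $(1-3\delta)mn\mu/J$ nodes.

Let
$$\ell:=\lfloor(1-\delta)n/2\rfloor,\qquad s:=n-2\ell\ge\delta n,\qquad b:=(b_ab_{\bar a})^\ell.$$
Let $\tau_1,\dots,\tau_\nu$ be the solutions of $b=1$ in the arc concentric with $I$ and of relative length $1-\delta$. Since $|b'|=2\ell g_a\ge2\ell\mu$ on $I$ and $\mu\ge1/\Lambda$, for large $n$ we have
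$$n\ge\nu\ge2\ell(1-\delta)\mu/J-1>(1-3\delta)n\mu/J.$$

For row vectors $y_j\in\mathbb C^{1\times m}$, define
$$f(z):=\sum_{j=1}^\nu y_j\,\frac{1-1/b(z)}{z-\tau_j}\Big(\frac{z+\tau_j}{2z}\Big)^s.$$
The singularities at the $\tau_j$ are removable. Thus, $f$ is strictly proper with denominator $\chi=z^s(z-a)^\ell(z-\bar a)^\ell$.

The $m\nu$ free coefficients outnumber the nodes in $I$. We can therefore impose $f(z_k)e_k=0$ for all $z_k\in I$, with $\max_j|y_j|=1$.

At $\tau_j$, only the $j$th term of $f$ survives, so $|f(\tau_j)|=|y_j||b'(\tau_j)|$. For large $n$ we have $|b'|\ge2\ell/\Lambda\ge1$, and (10) gives
$$\|f\|_2^2\ge1/(1+n\Lambda).$$

Every point of $\mathbb T\setminus I$ has angular distance at least $\vartheta:=\pi\delta/J$ from each $\tau_j$. On that set,
$$|f|\le n\cos^s(\vartheta/2)/\sin(\vartheta/2).$$
The nodes in $I$ contribute nothing to $\|f\|_d$, so (5) yields
$$\mathcal R_d(f)\le\frac{mn^2(1+n\Lambda)\cos^{2\delta n}(\vartheta/2)}{\sin^2(\vartheta/2)}<Cm\,e^{-cn}.$$
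Lemma 4.1 and (9) prove part 1.

**Part 2.** We construct a Blaschke product whose phase turns faster than that of every admissible $\Theta$.

The function $g/D(\Omega)$ is continuous, even and positive, with mean one. It is the uniform limit of its Poisson integrals. Each Poisson integral is, in turn, a uniform limit of averages of $\mathsf p_a$ over finite multisets closed under conjugation. Since $\alpha>D(\Omega)$ and $g\ge1$, there are $\delta>0$ and a real Blaschke product $\beta$, of some degree $\ell$, such that
$$\frac\alpha\ell|\beta'|\ge g+3\delta\quad\text{on }\mathbb T.$$

If $a_1,\dots,a_n$ are the roots of an admissible $\chi$, then $\sum_j\mathsf p_{a_j}=\sum_jg_{a_j}\le ng$, because $\chi$ is real. By (1), we can fix $r\in(\rho,1)$, independently of $n$ and $\chi$, so that at $z=re^{i\omega}$
$$-\frac\alpha\ell\log|\beta|\ge(1-r)(g+2\delta),\qquad-\log|\Theta|\le n(1-r)(g+\delta).$$

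Set $L:=\lfloor\alpha n\rfloor$, $j:=\lfloor(L-1)/\ell\rfloor$ and $b:=z^{L-j\ell}\beta^j$. Then $b$ is real, $b(0)=0$, and $j\ell/\alpha\ge n-\ell-1$. Hence, on $|z|=r$,
$$\log|b/\Theta|\le(1-r)\big[(\ell+1)(\Lambda+2\delta)-\delta n\big].$$
For large $n$, Lemma 4.2 and (11) give $|\mathcal R_{d^b}(f)-1|\le Ce^{-cn}$ for every admissible $f$. The dither $d^b$ has order $mL\le\alpha mn$, so the claim follows from (9). Bounded values of $n$ are covered by enlarging $C$. ∎

### 4.4 Proof of Theorem 3.2

For the lower bound, take $b=z^{n+1}$. Lemma 4.2 with $\chi=z^n$ and (11) give
$$\sum_k|p(z_k)e_k|^2=\int|p|^2\qquad\text{whenever }\deg p\le n.\tag{12}$$
Every admissible $\chi$ satisfies $(1-\rho)^n\le|\chi|\le(1+\rho)^n$ on $\mathbb T$. Thus, $\mathcal R_{d^b}(p/\chi)\ge\Lambda^{-2n}$.

For the upper bound, let $N\le m(n+1)$ and let $n$ be large. By counting dimensions, there is a nonzero row polynomial $q$ of degree at most $n+1$ with $q(z_k)e_k=0$ for all $k$.

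Choose $\zeta\in\mathbb T$, with argument in $[1/n,2/n]$, such that the four points $\pm\zeta,\pm\bar\zeta$ are not zeros of $q$ and have distance at least $c/(nN)$ from every node. This is possible because, for small $c$, the excluded arguments have measure less than $1/n$. Since $|\zeta\pm\rho|^2=(1\pm\rho)^2\mp\rho|1-\zeta|^2$, we have
$$\Big|\frac{\zeta+\rho}{\zeta-\rho}\Big|^n\ge c\Lambda^n.$$

Assume that the maximum of $|q|$ over the four points is attained at some $\tau\in\{\zeta,\bar\zeta\}$. Otherwise, replace $(\zeta,\rho)$ by $(-\zeta,-\rho)$ in the construction below.

Let $h:=q/(z-\rho)^n$, scaled so that $\max\{|h(-\zeta)|,|h(-\bar\zeta)|\}=1$. Then $|h(\tau)|\ge c\Lambda^n$. Define
$$f(z):=\frac{h(z)-h(-\zeta)}{z+\zeta}-\frac{h(z)-h(-\bar\zeta)}{z+\bar\zeta}.$$
Each quotient is a polynomial of degree at most $n$ divided by $(z-\rho)^n$. The two coefficients of $z^n$ coincide, so $f$ is strictly proper.

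At the nodes, $h(z_k)e_k=0$, and therefore $|f(z_k)e_k|\le CnN|e_k|$. At $\tau$, both denominators have modulus between $1$ and $2$, so
$$|f(\tau)|\ge\tfrac14|\zeta-\bar\zeta|\,|h(\tau)|-2\ge c\Lambda^n/n.$$
By (5) and (10),
$$\mathcal R_d(f)\le Cmn^2N^2\cdot n^3\Lambda^{-2n}<Cm^3n^7\Lambda^{-2n}.$$
Lemma 4.1 and (9) complete the proof. ∎

### 4.5 Proof of Theorems 3.3 and 3.4

**Lower bounds.** Suppose that a strictly proper admissible function has $\mathcal R_d<\eta_0$, and take $\theta$ and $y$ from Lemma 4.1. We claim that every learner certified at $\theta$ satisfies
$$\Gamma\ge\frac1{2m\sqrt{\kappa N\eta_0}}.\tag{13}$$
Parts 1 and 2 of Theorem 3.3 then follow from the functions constructed in Sections 4.3 and 4.4.

We use an indistinguishability argument with the plants $\theta^s:=\theta+s\dot\theta$, where $\dot\theta:=[P^{-1}yy^\top\ \ 0]$.

First, we show that this perturbation moves the optimal gain. Let $X:=\mathcal L(yy^\top)$. By (3) and $X=yy^\top+A_c^\top XA_c$,
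$$\mathcal E(\dot\theta)=B^\top\big(yy^\top+XA_c^2+A_c^\top XA_c\big)=B^\top X(I+A_c^2).$$
By (2) and isotropy,
$$-\operatorname{Tr}\big(U\dot K_\star(I+A_c^2)^{-1}B\big)=\operatorname{Tr}(B^\top XB)=\varepsilon^2.$$
The identity $(I+A_c^2)^{-1}=\frac1{2i}\big[(A_c-iI)^{-1}-(A_c+iI)^{-1}\big]$ and (6) bound the norm of this inverse by $\sqrt\kappa$. It follows that
$$\|\dot K_\star\|\ge\frac{\varepsilon}{2m\sqrt\kappa}.\tag{14}$$

Second, we show that a small disturbance imitates the perturbation. Run the learner on $\theta^s$ without disturbance, and call the state $x_t^s$. The same trajectory, with the same gains, is produced by $\theta$ under
$$v_t:=sP^{-1}y\,y^\top x_t^s.$$
By Definition 2.4, the closed-loop matrices of this run tend to the Schur matrix $A_c$ as $s\to0$, uniformly in $t$. Thus, $\sup_t|x_t^s-x_t^{\rm ss}|\to0$.

The function $f:=y^\top(zI-A_c)^{-1}B$ has $\|f\|_2=\varepsilon$, so
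$$\sup_t|y^\top x_t^{\rm ss}|\le\sum_k|f(z_k)e_k|\le\sqrt N\,\|f\|_d<\varepsilon\sqrt{N\eta_0}.$$
Since $P\succeq I$, we get $\sup_t|v_t|\le s\varepsilon\sqrt{N\eta_0}$ for small $s>0$. On the other hand,
$$\lim_{t\to\infty}K_t=K_\star(\theta^s)=K_\star(\theta)+s\dot K_\star+o(s).$$
Combining these facts with (14) proves (13).

**Upper bounds.** We need the following quantitative certificate. For a fixed dither, its stability claim is a variant of [1, Theorem 3.3]. Let
$$T:=\begin{bmatrix}I&0\\K_\star&I\end{bmatrix},\qquad L_G:=\max_{\|\dot\theta\|=1}\|\mathcal E(\dot\theta)W\|_F.$$

**Proposition 4.3.** *Let $\theta$ be controllable, $\lambda\in(0,1)$ and $0<\gamma\le1/(\|U\|\|W\|)$. Consider either (4) with a fixed dither such that $\Sigma_d\succ0$, or Algorithm 1. For $v=0$, the steady-state locus is locally exponentially stable, uniformly over plants near $\theta$. When the scheme is started on this locus, $\Gamma\le L_G/\sqrt{h_\lambda}$, where $h_\lambda>0$ tends to the smallest eigenvalue of $T\Sigma_dT^\top$ as $\lambda\to1$.*

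See Appendix C for the proof.

The locus depends continuously on the plant. Hence, uniform stability implies that Relearn LQR is certified at $\theta$.

For an isotropic plant and $\|\dot\theta\|=1$, (3) and (6) give $\|\Delta\|\le\frac32$ and
$$\|\mathcal E(\dot\theta)\|\le2\kappa+\tfrac34+\tfrac32\kappa\le4\kappa.$$
Thus, $L_G\le4\sqrt n\,\kappa^2$. Moreover, $\|T^{-1}\|\le\frac32$, so $h_\lambda\ge\eta(\theta,d)\varepsilon^2/4$ for $\lambda$ near one. Therefore,
$$\Gamma\le\frac{32\sqrt n\,\kappa^3}{\sqrt{\eta(\theta,d)}}\le\frac{Cn^7}{\sqrt{\eta(\theta,d)}}.\tag{15}$$
Since $\|U\|\|W\|\le2\kappa$, this proves part 3 of Theorem 3.3.

At the steady state of Algorithm 1, we have $b=z\Theta$ with $\chi=\det(zI-A_c)$. Apply Lemma 4.2 and (11), with any pole region containing the roots of $\chi$. They give $\Sigma_d=\Sigma_{\rm wn}$. Theorem 3.4 now follows from Proposition 4.3 and (15). ∎

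## 5 Examples

### 5.1 Poles in a Disk

Let $\Omega=\{|a|\le\rho\}$. Choosing $a=\rho e^{i\omega}$ in (7) gives $g(\omega)\ge\frac12(\Lambda+\mathsf p_\rho(2\omega))$. Hence,
$$\frac1{1-\rho}\le D(\Omega)\le\Lambda.$$
One of $a$ and $\bar a$ has distance at least $|\sin\omega|$ from $e^{i\omega}$, so $g\le\frac12(\Lambda+\sin^{-2}\omega)$. Since $(1-\rho)g\le2$, dominated convergence gives $(1-\rho)D(\Omega)\to1$ as $\rho\to1$.

A periodic design works for every $n$, at the price of a constant factor. Take $b=z^L$ with $L\ge8n/(1-\rho)$, and $r=(1+\rho)/2$. On $|z|=r$, we have
$$|b_a|\ge\frac{r-\rho}{1-\rho r}\ge\frac13,\qquad|b|\le e^{-4n}.$$
Lemma 4.2 applies with $\sigma=18^{-n}$, so the efficiency is at least $1-3\cdot18^{-n}$ on all of $\mathcal P$.

### 5.2 Real Poles

Let $\Omega=[-\rho,\rho]$. With $s=(1+a)/(1-a)\in[1/\Lambda,\Lambda]$,
$$g_a(\omega)=\big(s\sin^2(\omega/2)+s^{-1}\cos^2(\omega/2)\big)^{-1}.$$
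Let $\omega_0:=2\arctan(1/\Lambda)$. On $[\omega_0,\pi-\omega_0]$, the maximum over $s$ is $1/\sin\omega$, whose integral is $2\log\Lambda$. On each of the two remaining parts of $[0,\pi]$, the maximum is attained at an endpoint value of $s$ and has integral $\pi/2$. Therefore,
$$D([-\rho,\rho])=1+\frac2\pi\log\frac{1+\rho}{1-\rho}.$$

The nodes of Section 4.3 have density nearly proportional to $g$. For $\omega_0\le\omega\ll1$, they are thus spaced almost geometrically. This agrees qualitatively with the frequency doubling proposed in [1, Remark 3.2] and with the $1/f$ spectra of [11].

The table evaluates these formulas.

| $\rho$ | $D(\Omega)$, real poles | $D(\Omega)$, disk | Loss factor $\Lambda^2$ per state at order $m(n+1)$ |
|---|---|---|---|
| 0.5 | 1.70 | between 2 and 3 | 9 |
| 0.9 | 2.87 | between 10 and 19 | 361 |
| 0.99 | 4.37 | between 100 and 199 | 39601 |

## 6 Conclusions

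We studied the order of the exosystem that drives an on-policy LQR scheme. For a fixed pole region and a fixed number of inputs, $D(\Omega)mn$ spectral lines asymptotically separate exponential from polynomial worst-case sensitivity on isotropic plants. Below this order, no certified learner can compensate for a fixed dither. Above it, the updates of [1] suffice. Retuning the oscillator recovers white-noise excitation at order $m(n+1)$. Our stability and sensitivity statements are local. The behavior at $\alpha=D(\Omega)$ and the exact exponent for $1<\alpha<D(\Omega)$ remain open.

## Appendix A: Proof of Lemma 4.1

Write $f=f_1+if_2$, where $f_1$ and $f_2$ have real coefficients. The pairs $(z_k,e_k)$ are closed under conjugation, so the parallelogram law gives
$$\|f\|_d^2=\|f_1\|_d^2+\|f_2\|_d^2.$$
The same identity holds for $\|\cdot\|_2$. Thus, one of $f_1$ and $f_2$ is nonzero and has ratio below $\eta_0$, and we may assume that $p$ is real. After a small perturbation, we may also assume that the first entry of $p$ is coprime with $\chi$.

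The observer canonical form $f=y^\top(zI-A_c)^{-1}B_0$ then has characteristic polynomial $\chi$ and is controllable. Choose state coordinates in which its controllability Gramian is the identity, and rescale $f$ so that $|y|=1$. Then $A_cA_c^\top+B_0B_0^\top=I$, so $\|A_c\|\le1$ and $\|B_0\|\le1$.

Theorem 2.1 and Parseval's identity give $\|\mathcal L(I)\|\le\kappa$. Since $\mathcal L$ preserves the semidefinite order, $\|\mathcal L(X)\|\le\kappa\|X\|$ for symmetric $X$.

It remains to make $A_c$ an optimal closed-loop matrix. Set $B:=\varepsilon B_0$. The continuous map
$$P\mapsto\mathcal L\big(I+A_c^\top PBB^\top PA_c\big)$$
sends the compact convex set $\{0\preceq P\preceq2\kappa I\}$ into itself, because $\kappa(1+4\kappa^2\varepsilon^2)\le2\kappa$. By Brouwer's theorem, it has a fixed point $P$.

Define $K:=-B^\top PA_c$ and $A:=A_c-BK$. Then
$$P=I+K^\top K+A_c^\top PA_c,\qquad(I+B^\top PB)K=-B^\top PA.$$
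As $A+BK=A_c$ is Schur, $P$ is the stabilizing Riccati solution and $K=K_\star$. Controllability is preserved by feedback, and the Gramian of $(A_c,B)$ is $\varepsilon^2I$. Hence, the plant is isotropic. Finally, $y^\top(zI-A_c)^{-1}B=\varepsilon f$ has the same ratio as $f$. ∎

## Appendix B: Proof of Lemma 4.2

It suffices to treat scalar $f$. Let $f^\sharp(z):=\overline{f(1/\bar z)}$ and $\Psi:=ff^\sharp$. Both $f^\sharp$ and $\Theta f$ are analytic on the closed unit disk and have modulus $|f|$ on $\mathbb T$. For $\rho<r<1$, the function $\Psi$ is analytic on $r\le|z|\le1/r$ and equals $|f|^2$ on $\mathbb T$.

The only poles of $b/(\zeta-b)$ are the solutions $\tau$ of $b=\zeta$. At each of them, $b/(z(\zeta-b))$ has residue $-1/|b'(\tau)|$. The residue theorem on the annulus gives
$$\mathcal Q_\zeta(f)=\int_r\Psi\frac b{\zeta-b}-\int_{1/r}\Psi\frac b{\zeta-b}=\|f\|_2^2+\int_r\Psi\frac b{\zeta-b}+\int_{1/r}\Psi\frac\zeta{b-\zeta}.$$
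Since $b(1/\bar z)=1/\overline{b(z)}$ and $\Psi(1/\bar z)=\overline{\Psi(z)}$, the last two integrals are complex conjugates. Therefore,
$$\mathcal Q_\zeta(f)-\|f\|_2^2=2\operatorname{Re}\int_r(\Theta f)\,f^\sharp\,\frac{b/\Theta}{\zeta-b}.$$

If $b=z\Theta$, or if $f$ is constant, the integrand is analytic in the unit disk and vanishes at the origin. This proves part 1.

In part 2, we have $|b|\le|b/\Theta|\le\sigma$ on $|z|=r$. The last factor of the integrand is thus at most $\sigma/(1-\sigma)$ in modulus. By the Cauchy–Schwarz inequality and the monotonicity of quadratic means of analytic functions,
$$\int_r|\Theta f||f^\sharp|\le\|f\|_2^2.$$
This proves part 2. ∎

## Appendix C: Proof of Proposition 4.3

Let $(z_k,e_k)$ denote the fixed dither, or the output of the tuning step at $(\theta,K_\star)$. In the latter case, $\Sigma_d=\Sigma_{\rm wn}\succ0$ by Lemma 4.2 and (11).

We realize a fixed dither as $w_k^+=z_kw_k$, $d=\sum_ke_kw_k$. In both cases, $w$ stays in the compact set of vectors with unimodular entries that are conjugate at conjugate nodes.

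The tuning step is smooth near $(\theta,K_\star)$. Indeed, $b=z\chi(z)/(z^n\chi(1/z))$ depends smoothly on the coefficients of $\chi$, and $\varphi'\ge1$.

**The locus.** Let $\pi_k:=T\Phi(z_k)e_k$. The steady-state locus is given by $(\theta_t,K_t)=(\theta,K_\star)$, $S=\theta H$, and
$$x=x^{\rm ss}(w):=\sum_k(z_kI-A_c)^{-1}Be_kw_k,\qquad H=H^{\rm ss}(w):=\sum_{k,l}\frac{\pi_k\pi_l^*\,w_k\bar w_l}{z_k\bar z_l-\lambda}.$$
For a real vector $y$,
$$y^\top H^{\rm ss}(w)y=\sum_{j\ge1}\lambda^{j-1}\Big|\sum_ky^\top\pi_kw_kz_k^{-j}\Big|^2.$$
The nodes are distinct, so this vanishes only if $y^\top\pi_k=0$ for all $k$, which forces $y=0$. By compactness,
$$h_\lambda:=(1-\lambda)\min_w\lambda_{\min}(H^{\rm ss}(w))>0.$$
As $\lambda\to1$, the matrix $(1-\lambda)H^{\rm ss}(w)$ tends to $\sum_k\pi_k\pi_k^*=T\Sigma_dT^\top$, uniformly in $w$.

**Stability.** Let $Y:=S-\theta H$, and let tildes denote deviations from the locus. Near the locus, $H$ is invertible. By (2) and (4), uniformly in $w$,
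$$\begin{aligned}Y^+&=\lambda Y+v\psi^\top,\\ \tilde\theta^+&=(1-\gamma)\tilde\theta+\gamma YH^{-1},\\ \tilde K^+&=\tilde K-\gamma U\tilde KW-\gamma\mathcal E(\tilde\theta)W+O(\|\tilde\theta\|^2+\|\tilde K\|^2),\\ \tilde x^+&=A_c\tilde x+v+O(\|\tilde\theta\|+\|\tilde K\|),\\ \tilde H^+&=\lambda\tilde H+O(\|\tilde\theta\|+\|\tilde K\|+|\tilde x|).\end{aligned}$$
Retuning only contributes to the remainders in the last two lines.

We have $I\preceq W\otimes U\preceq\gamma^{-1}I$. Thus, $\gamma\le1$, and the map $\tilde K\mapsto\tilde K-\gamma U\tilde KW$ contracts the Frobenius norm by the factor $1-\gamma$. The matrix $A_c$ contracts the norm induced by $P$.

Up to quadratic terms, the system is therefore a cascade of five contractions. Let $V$ be a weighted sum of the five norms, with each weight sufficiently small relative to the preceding ones. Near the locus,
$$V^+\le\varrho V+O(|v|)\qquad\text{for some }\varrho<1.$$
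This inequality persists, with the same norms, for plants near $\theta$. Uniform local exponential stability follows.

**Sensitivity.** Start on the locus, and let $|v_t|\le\bar v$ with $\bar v$ small. By the last inequality, all errors remain $O(\bar v)$. Moreover,
$$Y_t=\sum_{j<t}\lambda^{t-1-j}v_j\psi_j^\top,\qquad H_t\succeq\sum_{j<t}\lambda^{t-1-j}\psi_j\psi_j^\top.$$
The Cauchy–Schwarz inequality gives $|Y_ty|^2\le\bar v^2\,y^\top H_ty/(1-\lambda)$ for all $y$. Hence,
$$\|Y_tH_t^{-1}\|\le\bar v/\sqrt{h_\lambda}+O(\bar v^2).$$
The update of $\tilde\theta$ is a convex combination, so $\|\tilde\theta_t\|$ obeys the same bound. Finally,
$$\|\tilde K_{t+1}\|_F\le(1-\gamma)\|\tilde K_t\|_F+\gamma L_G\,\bar v/\sqrt{h_\lambda}+O(\bar v^2),$$
which yields $\Gamma\le L_G/\sqrt{h_\lambda}$. ∎
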